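\documentclass[12pt]{article}
\usepackage{amssymb, amsmath}
\newcommand{\ra}{\rightarrow}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\tr}[1]{\|#1\|}
\def\G{{\bf G}}
\def\GR{{\bf G(R)}}
\def\QPC{{\bf QPC}}
\def\QPCR{{\bf QPC(R)}}
\def\PK{{\bf PK}}
\def\EF{{\bf EF}}
\def\AX{{\bf AX}}
\def\CON{{\bf CON}}
\def\con{{\bf con}}
\def\Ext{{\bf Ext}}
\def\Vz{{\bf V}^0}
\def\VNC{{\bf VNC}}
\def\va{\vec{a}}
\def\vg{\vec{g}}
\def\vu{\vec{u}}
\def\vv{\vec{v}}
\def\vx{\vec{x}}
\def\vy{\vec{y}}
\def\vz{\vec{z}}

\begin{document}

\begin{center}
{\large\bf Lower Bounds for G(R) and for Compressed Frege Proofs}\\
Working paper, January, 2027
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Motivation:}\\
Cook [2] introduced \GR, the quantified propositional calculus with an
uninterpreted relation symbol, as a setting for lower bounds. He showed that
some valid formulas need proofs of exponential size, and proposed proving
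lower bounds for formulas which say that a particular search problem is total.
For the fragments ${\bf G}_i{\bf (R)}$ one can borrow lower bounds for bounded
depth Frege systems. The full system is related in the same way to unrestricted
Frege systems, for which there are no such bounds to borrow.

We prove a lower bound of the proposed kind for the full system. The search
problem is this: $R$ is claimed to be a proof of a contradiction, of size $N$,
in the unrelativized calculus \G. Find a mistake. The results below use no
unproved assumption.

$\bullet$ The totality of this problem is a $\Sigma^q_1(R)$ sentence of size
$(\log N)^{O(1)}$. Its shortest \GR\ proof has size $N^{\Theta(1)}$, with no
restriction on the cuts or the shape of the proof (Theorem 2).

$\bullet$ Consider the ordinary tautologies which say that $\G_k$ has no
contradiction of size $N$, where $k$ is between a fixed constant and $N$.
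Suppose that a Frege proof of such a tautology is {\em compressed}: it is
described by a circuit, and the circuit together with an extended Frege proof
of its correctness has size at most $N^\epsilon$. Then the Frege proof has size
at least $N^{\epsilon k}$. For \G\ itself there is no compressed Frege proof of
any size (Theorem 3).

$\bullet$ The theory $U^1_2(R)$ does not prove that the search problem is total
(Corollary 1). Also, either the consistency tautologies for \G\ have no Frege
proofs constructible in polylogarithmic space, or unrelativized \G\ has an
exponential lower bound on quantified formulas (Corollary 2).

We do not get an outright lower bound for unrestricted Frege proofs or for
unrelativized \G.

{\bf Earlier work:}\\
The self-reference below is that of Friedman and Pudl\'ak for finite
consistency statements [14]. Direct diagonalization gives hard formulas for any
proof system for a {\bf coNEXP}-complete set [12, 2], but those formulas are
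built from the system itself. Kraj\'{\i}\v{c}ek introduced proofs described by
circuits [9], and diagonalized against them to prove a disjunction of three
open conjectures [10]. The recent papers [5, 15] identify several such implicit
systems with fragments of \G. There the description may be longer than the
tautology, and here it is shorter.

The closest results are in bounded arithmetic. Kraj\'{\i}\v{c}ek [7] showed
that $V^1_2$ is not $\Pi^b_1$-conservative over $S^1_2$. Kraj\'{\i}\v{c}ek and
Takeuti [11] showed that $U^1_2$ is not conservative over a theory for
{\bf NC}. Corollary 1 can be seen as a form of the second result with a
specific separating sentence. What we add is an exponential bound, which holds
for every large $N$ and every proof, and control over quantifier alternation,
which brings the hard principle down from \G\ to $\G_k$. This control follows
Fortnow's use of Nepomnja\v{s}\v{c}i\u{\i}'s theorem in time-space tradeoffs
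[6]. That theorem was applied to Frege proofs in [4, 13].

{\bf Syntax:}\\
We use \QPCR\ and \GR\ as defined in [2]. Thus \GR\ is the sequent calculus \G\
of [8], with formulas $R(A_1,\ldots,A_m)$ allowed, and with the axioms

$\AX: \qquad \neg A\vee B,\ A\vee\neg B,\ R(\vec{C},A,\vec{D})\ra
R(\vec{C},B,\vec{D})$

Size means length in bits. Proofs need not be tree-like. Auxiliary proofs may
use several relation symbols. We write \EF\ for extended Frege.

{\bf Definition 1:} Push the negations in a formula inward. The {\em depth} of
the formula is the largest number of blocks of like quantifiers on a path from
the root. The depth of a proof is the largest depth of a formula in it. A
$\G_k$ proof is a \G\ proof of depth at most $k$. (This differs from the
numbering in [8] by at most one.)

{\bf Definition 2:} A formula is {\em flat} if every argument of a relation
symbol is a variable or a constant. A \GR\ proof is flat if all its formulas
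are flat, and the rules $\forall$-{\bf left} and $\exists$-{\bf right}
instantiate only variables and constants.

{\bf Notation:} $B[F_1,\ldots,F_r]$ stands for
$\exists\vz\,(\bigwedge_i(z_i\lra F_i)\wedge B(\vz))$.

We use two standard facts.

F1) For flat $B$, the sequents
$$ \ra\exists z\,(z\lra B) \qquad\mbox{and}\qquad x\lra y,\ B(x)\ra B(y) $$
have flat proofs of polynomial size, with depth at most that of $B$ plus a
constant. The first is proved by cases. The second is proved by induction on
$B$, using \AX\ for the atoms.

So we can reason with $B[\vec{F}]$ as if it were a substitution instance. We
can reuse a proved formula with other variables, by quantifying and
instantiating. An \EF\ proof becomes a flat proof of polynomial size and
constant depth: keep the extension axioms as hypotheses, and remove them, last
first, by $\exists$-{\bf left} and cut.

F2) Let $F$ be flat, with its bound variables and parameters renamed apart from
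those of a given flat proof. Replace each $R(\vec{t}\,)$ of a given arity by
$F(\vec{t}\,)$, and replace the uses of \AX\ by F1. The result is a flat proof
of polynomial size. The depth grows by at most the depth of $F$ plus a
constant.

\begin{center}
{\large\bf Iterated Definitions}
\end{center}

A {\em rule} $\Phi$ consists of a flat formula $C(\vu,b_1,\ldots,b_r)$ and $r$
tuples $t_1(\vu),\ldots,t_r(\vu)$ of flat formulas, each as long as $\vu$. We
call these tuples the {\em calls}. The rule takes a flat formula $P(\vu)$ to
$$ \Phi(P)(\vu)\ \equiv\ C[\vu,P[t_1(\vu)],\ldots,P[t_r(\vu)]] $$
Other free variables may occur as parameters.

{\bf Lemma 1:} Suppose that $P_0$ and the rules $\Phi_0,\ldots,\Phi_{d-1}$ have
total size $s$, and their formulas have depth at most $e$. Then there are flat
formulas $P_1,\ldots,P_d$ such that the equivalences
$$ P_{j+1}(\vu)\lra\Phi_j(P_j)(\vu) $$
have flat proofs of size $s^{O(1)}$ and depth $O(d+e)$.

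{\bf Proof:} As in the proof that \QPC\ validity is {\bf PSPACE}-hard, we use a
universal quantifier to merge the calls. Let $V_0(\vu,b)$ be $b\lra P_0(\vu)$.
If $\Phi_j$ consists of $C,t_1,\ldots,t_r$, let $V_{j+1}(\vu,b)$ be
\begin{align*}
\exists b_1\ldots\exists b_r\Big[&(b\lra C(\vu,b_1,\ldots,b_r))\ \wedge\\
&\forall\vv\,\forall c\,\Big(\bigvee_i\big((\vv\lra t_i(\vu))\wedge
(c\lra b_i)\big)\supset V_j(\vv,c)\Big)\Big]
\end{align*}
Since $V_j$ occurs only once in $V_{j+1}$, each of these formulas has size
$s^{O(1)}$ and depth $O(d+e)$. For $j>0$ let $P_j(\vu)$ be $V_j(\vu,1)$.

We derive, for $j=0,\ldots,d$ in turn,
\begin{equation}\label{graph}
V_j(\vu,b)\lra(b\lra P_j(\vu))
\end{equation}
For $j=0$ this is the definition. Given (\ref{graph}) for $j$, F1 shows that
the second conjunct of $V_{j+1}$ is equivalent to
$\bigwedge_i(b_i\lra P_j[t_i(\vu)])$. Hence $V_{j+1}(\vu,b)$ is equivalent to
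$b\lra\Phi_j(P_j)(\vu)$. Setting $b=1$ gives the required equivalence, and
(\ref{graph}) for $j+1$ follows. Each round adds $s^{O(1)}$ to the size.
$\Box$

{\bf Lemma 2:} If a flat sentence has a \GR\ proof of size $s$, then it has a
flat proof of size $s^{O(1)}$.

{\bf Proof:} Let $\vx$ be all the variables of the proof, free or bound. Let
$B_1,\ldots,B_q$ be its distinct subformulas, each listed after its immediate
subformulas. The arguments of $R$ count as immediate subformulas. Let $\vx_i$
be $\vx$ with 0 in place of each variable which is not free in $B_i$.

Apply Lemma 1 with $\vu=(i,\vx)$, where $i$ is written in binary, and with
$P_0=0$. The rule $\Phi_{j-1}$ copies the old value unless $i=j$. If $i=j$ it
evaluates $B_j$, by calling $(l,\vx_l)$ for each immediate subformula $B_l$.
For a quantifier it makes two calls, one for each value of the variable.

Let $B_i^*$ be $P_q(i,\vx_i)$. It has no free variables other than those of
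$B_i$. The equivalences of Lemma 1 and F1 give flat proofs of polynomial size
that $*$ fixes variables and constants, that it commutes with connectives and
quantifiers, and that
$$ R(A_1,\ldots,A_m)^*\lra R[A_1^*,\ldots,A_m^*] $$
For each instance $A(B)$ used in a quantifier rule, we derive
$A(B)^*\lra A^*[B^*]$ by induction on $A$. We can now star every formula of the
given proof, and replace each axiom and inference by a flat derivation of
polynomial size. Finally, if $A$ is the flat end formula, we derive
$A^*\lra A$ by induction on $A$. $\Box$

\begin{center}
{\large\bf Translating Arithmetic}
\end{center}

We use the two-sorted theories $\Vz$, $\VNC^1$ and
$\VNC=\bigcup_i\VNC^i$ of [3]. The theory $\VNC^1$ defines the ${\bf NC}^1$
functions and has induction for the ${\bf NC}^1$ relations. It formalizes the
syntax of \G\ and proves the soundness of Frege systems [3, Chapters IX and X].
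Let $\VNC^{\#}$ be \VNC\ with the function symbols and basic axioms of $S_2$
added, and allowed in the axiom schemes. It contains $S_2(X)$.

A $\Delta_0$ formula is a bounded number formula which may have atoms $X(t)$,
but no length terms $|X|$. It is {\em local} if it has the form
$\forall\vy\leq t\ \theta$, with $\theta$ open.

{\bf Fact:} Every $\Sigma^B_1$ formula $\sigma(\va)$ has a {\em local form}.
This is a local formula $\psi(\va,X)$ such that $\Vz$ proves
$\sigma\lra\exists X\psi$.

Here $X$ holds the witnesses for $\sigma$, a table of truth values for each
subformula of its $\Sigma^B_0$ part, and a table of partial conjunctions or
disjunctions for each number quantifier. (Lengths are first replaced by their
bounded definitions.) Each table entry is checked against a constant number of
bits of $X$. The tables exist by comprehension and are correct by induction.

{\bf Notation:} Let $\varphi(\va,X)$ be $\Delta_0$, and let $n$ be the bit
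length of the largest of the numbers $\va$. We define a flat sentence
$\tr{\varphi}_{\va}(R)$. Write $\varphi$ in prenex form, with the bounds moved
into the matrix. Represent a number by a tuple of $O(n)$ bits. The constant
depends only on the length of $\varphi$, and is chosen so that no term
overflows while the variables respect their bounds. The matrix becomes
$$ \exists\vg\,(\Gamma\wedge\theta') $$
Here $\Gamma$ lists the gate equations of the schoolbook circuits for the terms
and comparisons. The formula $\theta'$ is the matrix read off their outputs,
with $R$ in place of $X$.

This sentence has size $n^{O(1)}$ and constant depth. For the language of
$\VNC^{\#}$ we use tuples of $n^{O(1)}$ bits. The translation commutes with the
connectives, and is unchanged by widening the tuples with leading zeros. Both
statements hold up to equivalences which have flat proofs of size $n^{O(1)}$
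and constant depth. We use them without comment.

{\bf Lemma 3:} Let $\varphi(\va,\vec{X},Y)$ be $\Delta_0$.

(a) Suppose $\VNC^1$ proves $\exists Y\varphi$. Then for all $\va<2^n$ and all
$h\geq1$ there is a flat formula $F$ in the symbols $\vec{R}$, and a flat proof
of $\tr{\varphi}_{\va}(\vec{R},F)$, both of size $(n2^h)^{O(1)}$ and depth
$O(1+n/h)$. The constants depend only on $\varphi$.

(b) If $\VNC^{\#}$ proves $\exists Y\varphi$, then the same holds with size
$n^{O(1)}$ and no bound on the depth.

The variable $Y$ may be absent.

{\bf Proof:} We prove (a) in three steps.

(i) {\em If $I\Delta_0(\vec{X})$ proves a $\Delta_0$ formula, then its
translations have flat proofs of size $n^{O(1)}$ and constant depth.}

This is the simulation of Kraj\'{\i}\v{c}ek and Pudl\'ak [8, Section 9.2],
which is not affected by the relation symbols. Take a free-cut-free proof. All
its formulas are bounded, and all its variables can be bounded by terms in
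$\va$. The axioms for arithmetic have \EF\ proofs of polynomial size. The
equality axiom for $X$ and the quantifier rules are handled by F1. For an
induction on $A$ we derive
$$ \forall x\,\forall y\leq2^j\,(A(x)\supset A(x+y)) $$
within the range of the induction, for $j=0,1,\ldots,O(n)$. Each of these
follows from two instances of the one before.

(ii) {\em The additional axiom of $\VNC^1$ has a flat witness.}

The theory $\VNC^1$ is $\Vz$ together with the axiom
$\forall b,H,I\,\exists Z\,\mu(b,H,I,Z)$. The $\Delta_0$ formula $\mu$ says
that $Z$ evaluates a balanced monotone formula with $b$ leaves. That is,
$Z(x)\lra\Psi(Z)(x)$ for all $x<2b$, where
$$ \Psi(Z)(x)=\left\{\begin{array}{ll}
1 & \mbox{if } x=0\\
Z(2x)\wedge Z(2x+1) & \mbox{if } 0<x<b \mbox{ and } H(x)\\
Z(2x)\vee Z(2x+1) & \mbox{if } 0<x<b \mbox{ and } \neg H(x)\\
I(x-b) & \mbox{otherwise}
\end{array}\right. $$
Treat $H$ and $I$ as relation symbols, and the bits of $b$ as parameters, where
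$b<2^m$ and $m=O(n)$. The $h$-fold iterate of $\Psi$ is a single rule, with the
calls $2^hx+i$ for $i<2^h$. (A call which overflows is not used in the result.)
This rule has size $(n2^h)^{O(1)}$ and constant depth.

Let $Z^0=0$. Lemma 1, with $O(1+n/h)$ copies of the rule, defines
$Z^h,Z^{2h},\ldots$. Define the $Z^j$ in between by writing out the missing
iterates of $\Psi$. We then have proofs of $Z^{j+1}(x)\lra\Psi(Z^j)(x)$ for all
$j\leq m+1$. From them we derive
$$ 2^{j-1}x\geq b\ \supset\ (Z^{j+1}(x)\lra Z^j(x)) $$
for $x<2b$ and $j=1,\ldots,m+1$ in turn. Each step is an instance of (i), by
F2. The case $j=m+1$ covers all $x>0$, and the case $x=0$ is immediate. So
$Z^{m+1}$ provably satisfies $\mu$, within the required size and depth.

(iii) {\em Finitely many such witnesses suffice.}

By assumption $\Vz$ proves
$$ \exists Y,b,H,I\ \forall Z\ (\varphi(\va,\vec{X},Y)\vee\neg\mu(b,H,I,Z)) $$
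Apply Herbrand's theorem, in the KPT form, to the universal conservative
extension of $\Vz$ [3]. We get a constant $r$, and ${\bf AC}^0$ functions
$Y_j,b_j,H_j,I_j$ of $\va,\vec{X},Z_1,\ldots,Z_{j-1}$, such that provably
\begin{equation}\label{kpt}
\bigwedge_{j\leq r}\mu(b_j,H_j,I_j,Z_j)\ \supset\
\bigvee_{j\leq r}\varphi(\va,\vec{X},Y_j)
\end{equation}
We may cut off all the strings at suitable terms in $\va$. The functions then
have $\Delta_0$ definitions. So (\ref{kpt}) becomes a theorem of
$I\Delta_0(\vec{X},\vec{Z})$, since $\Vz$ is conservative over that theory.

Translate (\ref{kpt}) by (i). Use F2 to substitute the witnesses from (ii) for
$Z_1,\ldots,Z_r$ in turn, and cut the hypotheses. Let $F$ define the first
$Y_j$ which satisfies $\varphi$. There are only a constant number of
substitutions, so the bounds are preserved. This proves (a).

For (b), step (i) holds for $S_2(\vec{X})$ with the longer tuples, and we take
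$h=1$. The additional axiom of $\VNC^i$ asks for the values of a layered
circuit of fan-in two and polylogarithmic depth. There are $n^{O(1)}$ layers,
and each is obtained from the previous one by a rule with two calls. So Lemma 1
supplies the witness directly. Step (iii) is unchanged. $\Box$

\begin{center}
{\large\bf The Lower Bound}
\end{center}

{\bf Definition 3:} Let $\rho(a,k,X)$ be the local form of the $\Sigma^B_1$
statement
$$ \mbox{there is a \G\ proof of the empty sequent, of size $\leq a$ and depth
$\leq k$} $$
Let $\CON(R,N,k)$ be $\tr{\neg\rho}_{N,k}(R)$, and let $\CON(R,N)$ be
$\CON(R,N,N)$.

These are $\Sigma^q_1(R)$ sentences, and for $k\leq N$ their size is
$(\log N)^{O(1)}$. They are valid because \G\ is sound. When $k=N$ the
condition on depth is vacuous.

{\bf The diagonal formula:}\\
For a given arity, let $\Ext$ be the universal sentence
$$ \forall\vx\,\forall y\bigwedge_i\big((x_i\lra y)\wedge R(\vx)\supset
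R(x_1,\ldots,x_{i-1},y,x_{i+1},\ldots)\big) $$
Every flat instance of \AX\ of this arity has a short derivation from $\Ext$.

Let $D(a,k,e)$ be the following statement.
\begin{quote}
We have $k,e\leq a$, and $e$ codes a local formula $\psi(a,k,e,X)$. The sequent
$$ \Ext,\ \tr{\psi}_{a,k,e}(R)\ra $$
has a flat proof of size $\leq a$ and depth $\leq k$, which does not use \AX.
Its only relation symbol is $R$, with the arity which $R$ has in $\tr{\psi}$.
\end{quote}
The translation consists of one block of text for each symbol of $\psi$, and is
a ${\bf TC}^0$ function of $a,k,e$. So $D$ is $\Sigma^B_1$. Let
$\delta(a,k,e,X)$ be the local form of $D$, and let $e_0$ be the code of
$\delta$. Then $\delta(a,k,e_0,X)$ says that $X$ contains a proof that no such
$X$ exists.

The next lemma turns such an $X$ into a contradiction in \G. The depth does not
increase.

{\bf Lemma 4:} For some polynomial $p$, the theory $\VNC^1$ proves
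$$ \delta(a,k,e_0,X)\wedge p(a)\leq b\wedge k\leq l\ \supset\
\exists Y\rho(b,l,Y) $$

{\bf Proof:} We argue in $\VNC^1$. From $\delta$ we get $D(a,k,e_0)$, and hence
a proof $P$ as described there. The arity of $R$ is $m=O(\log a)$, so $2^m$ is
bounded by a fixed polynomial in $a$. Let $T(\vx)$ be the quantifier-free
formula
$$ \bigvee_{u<2^m}\big(c_u\wedge(\vx\lra u)\big) $$
where $u$ is written in binary and $c_u$ is the constant $X(u)$.

Replace $R$ by $T$ throughout $P$. Since $P$ is flat, the size grows only
polynomially. Since $P$ does not use \AX, every axiom and inference remains
correct. We obtain a \G\ proof, of depth at most $k$, of
\begin{equation}\label{inst}
\Ext(T),\ \tr{\delta}_{a,k,e_0}(T)\ra
\end{equation}

It remains to prove the two sentences in (\ref{inst}). Each has the form
$\forall\vy\,\exists\vg\,M(\vy,\vg)$, where $M$ is quantifier-free and there
are $O(\log a)$ variables $\vy$. For $\Ext(T)$ the list $\vg$ is empty.

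For each tuple $\vv$ of constants there are constants $\vg(\vv)$ which make
$M(\vv,\vg(\vv))$ true. For $\Ext(T)$ this is immediate. For $\tr{\delta}$ take
the values of the gates. These are $\Delta_0$-definable from $\vv$, since they
are determined by the bits of partial sums and partial products. The gate
equations then hold by arithmetic. The rest of $M$ holds because $T(u)$
evaluates to $X(u)$, and $X$ satisfies $\delta$.

A true quantifier-free sentence has a \PK\ proof which evaluates its
subformulas, with a bounded number of sequents for each. Apply
$\exists$-{\bf right} to get $\exists\vg\,M(\vv,\vg)$, for every $\vv$. Now
introduce the universal quantifiers from the inside out, once for each prefix of
each $\vv$. To pass from $B(0)$ and $B(1)$ to $\forall yB(y)$, use the second
sequent of F1. Its proof has a bounded number of sequents for each subformula
of $B$.

There are polynomially many pieces, each of polynomial size. Their depth is at
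most that of the sentences in (\ref{inst}). Two cuts with (\ref{inst}) give the
empty sequent. Every sequent in this proof is an ${\bf NC}^1$ function of its
index and the given data, and each inference is correct by construction. So the
proof exists as a string, and the Fact gives $Y$. $\Box$

{\bf Theorem 1:} There are constants $\epsilon>0$ and $c$ such that, for all
large $N$ and all $k$ with $c\leq k\leq N$, every flat proof of $\CON(R,N,k)$
of size at most $N^\epsilon$ has depth greater than $k-c$.

{\bf Proof:} Suppose that $\pi$ is a flat proof of size at most $N^\epsilon$
and depth at most $k-c$. We choose $\epsilon$ and $c$ below. Replace by 0 all
occurrences of $R$ in $\pi$ whose arity is not that in the end formula.

We may assume that $p$ is increasing and $p(a)\geq a$. Let $a$ be the largest
number with $p(a)\leq N$. Then $a\geq N^\gamma$ for a constant $\gamma>0$, and
$a\geq e_0$. Let $k_0=\min(k,a)$, and let $n$ be the bit length of $N$.

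Apply Lemma 3(a) to the statement in Lemma 4, with
$h=\lceil\epsilon n\rceil$. Give $a,k,b,l$ the values $a,k_0,N,k$. The two
numerical hypotheses are true, and are proved by evaluating their circuits. We
get a flat formula $F$ and a flat proof of
\begin{equation}\label{red}
\tr{\delta}_{a,k_0,e_0}(R)\ra\tr{\rho}_{N,k}(F)
\end{equation}
of size $N^{O(\epsilon)}$ and depth $O(1/\epsilon)$. The constants in these
bounds do not depend on $\epsilon$, $c$ or $k$.

Use F2 to substitute $F$ for $R$ in $\pi$. The result refutes the right side of
(\ref{red}). Cut, and then remove the uses of \AX\ by adding $\Ext$ as a
hypothesis. This gives a flat proof without \AX\ of
\begin{equation}\label{diag}
\Ext,\ \tr{\delta}_{a,k_0,e_0}(R)\ra
\end{equation}
Its size is $N^{O(\epsilon)}$, and its depth is at most $k-c+O(1/\epsilon)$.

Fix $\epsilon$ so that the size is at most $N^\gamma$ for large $N$. Then fix
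$c$ so that the depth is at most $k$. The depth is also at most the size, which
is at most $a$. So the depth is at most $k_0$.

Thus $D(a,k_0,e_0)$ is true, and some string $X$ satisfies
$\delta(a,k_0,e_0,X)$. Interpret $R$ as $X$. Both sentences in (\ref{diag}) are
then true. This contradicts the soundness of \GR. $\Box$

{\bf Notation:} Write $\rho$ as $\forall\vy\leq t\ \theta$. Let $\con(N,k)$ be
the propositional formula $\bigvee_{\vy\leq t}\neg\theta$, with the arithmetic
evaluated at $N,k$ and each $X(u)$ read as an atom. For $k\leq N$ this is a
tautology of size $N^{O(1)}$, and the exponent does not depend on $k$.

{\bf Theorem 2:} The shortest \GR\ proof of $\CON(R,N)$ has size
$N^{\Theta(1)}$.

{\bf Proof:} A flat proof of size at most $N^\epsilon$ has depth at most $N-c$.
So by Theorem 1 there is no flat proof of that size, and Lemma 2 gives the
lower bound.

For the upper bound, $U^1_2$ proves the consistency of \G\ for proofs coded by
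numbers, and the translations of its bounded first-order theorems have
polynomial size \G\ proofs [11]. So $\con(N,N)$ has a \G\ proof of size
$N^{O(1)}$. Replace the atom for $X(u)$ by $R(u)$. Each disjunct then implies
$\CON(R,N)$, by evaluating the gates and applying $\exists$-{\bf right}.
$\Box$

\begin{center}
{\large\bf Compressed Frege Proofs}
\end{center}

Fix a Frege system. Let $\phi(a,k,b,X)$ be the local form of the statement
$$ \mbox{there is a Frege proof of $\con(a,k)$ of size $\leq b$} $$
So $X$ consists of a Frege proof and the record of its verification.

{\bf Definition 4:} We say that $\con(N,k)$ has an {\em $s$-compressed} Frege
proof of size $M$ if there is a circuit $C$, and an \EF\ proof that the string
with bits $C(u)$ satisfies $\phi(N,k,M,X)$, of total size at most $s$. The \EF\
proof derives the matrix of $\phi$ from the gate equations for its terms and
for the copies of $C$.

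This is an implicit proof in the sense of [9], except that the tautology is
also left implicit. Note that $s\geq\log M$, since $C$ reads an address in the
proof.

{\bf Theorem 3:} There are constants $\epsilon>0$ and $c$ such that the
following holds for all large $N$ and all $k$ with $c\leq k\leq N$. If
$\con(N,k)$ has an $N^\epsilon$-compressed Frege proof of size $M$, then
$$ M\geq N^{\epsilon k} $$
In particular $\con(N,N)$ has no $N^\epsilon$-compressed Frege proof.

{\bf Proof:} Let $\epsilon_1$ and $c_1$ be the constants of Theorem 1. Suppose
that there is an $N^\eta$-compressed proof of size $M$, where $\eta$ is chosen
below. Let $n$ be the bit length of $\max(N,M)$. Then $n=O(N^\eta)$.

The theory $\VNC^1$ proves that a string satisfying $\rho(a,k,\cdot)$ is a
falsifying assignment for $\con(a,k)$. Since it also proves that Frege systems
are sound, it proves
\begin{equation}\label{sound}
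\phi(a,k,b,X')\supset\neg\rho(a,k,X)
\end{equation}
Apply Lemma 3(a) with $h=\lceil\eta\log N\rceil$. We get a flat proof of
$$ \tr{\phi}_{N,k,M}(R')\ra\CON(R,N,k) $$
Substitute for $R'$ the existential formula which says that $C$ outputs 1. By
F1, the given \EF\ proof yields a flat proof of the left side, of polynomial
size and constant depth. So $\CON(R,N,k)$ has a flat proof of size
$N^{O(\eta)}$ and depth $O(1+n/h)$.

Fix $\eta$ so that the size is at most $N^{\epsilon_1}$. Theorem 1 now gives
$$ k-c_1\ <\ K\Big(1+\frac{\log M}{\log N}\Big) $$
for a constant $K\geq1$. Take $c=2(c_1+K)$ and $\epsilon=\min(\eta,1/(2K))$.
The last assertion follows because $\log M\leq N^\epsilon$. $\Box$

{\bf Remark:} For each fixed $k$ the tautologies $\con(N,k)$ have polynomial
size proofs in $\G_{k+1}$ [8, Chapter 9]. By Theorem 3, no single polynomial
bounds their $N^\epsilon$-compressed Frege proofs for all $k$. The lower bound
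is superpolynomial whenever $k$ tends to infinity with $N$, however slowly.

{\bf Corollary 1:} The theory $\VNC^{\#}$, and hence $\VNC^1$, does not prove
that \G\ is consistent. Nor does it prove that every propositional formula with
a \G\ proof has a Frege proof. The theory $U^1_2(R)$ does not prove
$\forall a\,\neg\rho(a,a,R)$.

{\bf Proof:} If $\VNC^{\#}$ proved $\neg\rho(a,a,X)$, then by Lemma 3(b) the
sentences $\CON(R,N)$ would have proofs of size $(\log N)^{O(1)}$. This
contradicts Theorem 2. The second assertion follows because the theory proves
that Frege systems are consistent.

For the third, we use a theorem of Beckmann and Buss [1] (see also [16]). Every
provably total {\bf NP} search problem of $U^1_2(R)$ reduces, provably in
$S^1_2(R)$, to finding a mistake in a Frege proof of a contradiction given by
an oracle. The theory $\VNC^{\#}$ contains $S^1_2(R)$ and proves that the
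latter problem is total. So it would prove $\neg\rho(a,a,X)$ if $U^1_2(R)$
did. $\Box$

The next corollary makes no assumption that correctness can be proved.

{\bf Corollary 2:} At least one of the following holds.

(a) No machine using space $n^{O(1)}$ writes out a Frege proof of
$\con(2^n,2^n)$ for every $n$.

(b) There are true sentences $A_n$ of \QPC\ (with no $R$), constructible in
time $n^{O(1)}$, which require \G\ proofs of size $2^{\Omega(n)}$.

{\bf Proof:} Suppose that (a) fails, and let $N=2^n$. The proofs have size at
most $M=2^{n^{O(1)}}$. Each bit of the corresponding string $X$ is computable
in space $n^{O(1)}$. So these bits are defined by a \QPC\ formula $F_n$ which
can be constructed in time $n^{O(1)}$. Let $A_n$ be the true sentence
$\tr{\phi}_{N,N,M}(F_n)$.

By (\ref{sound}), Lemma 3(a) with $h=1$, and F2, the sequent
$A_n\ra\CON(R,N)$ has a \GR\ proof of size $n^{O(1)}$. Now (b) follows from
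Theorem 2. $\Box$

{\bf Work to be done:}

$\bullet$ Remove the \EF\ proof from Definition 4. The argument for Theorem 3
needs a proof of correctness which is much shorter than $N$, and checking all
the addresses one by one costs at least $M$.

$\bullet$ Replace \G\ in Theorem 2 by \EF, or by a single $\G_k$. For \EF\ this
would separate \VNC\ from {\bf VP}, by Lemma 3(b).

$\bullet$ Find a combinatorial principle, which does not mention proofs, and
which implies the consistency of \G\ over $\VNC^1$.

{\bf References}

1. Arnold Beckmann and Sam Buss, The NP Search Problems of Frege and Extended
Frege Proofs. {\em ACM Trans. Computational Logic} 18, 2017.

2. Stephen Cook, Relativized Propositional Calculus. arXiv:1203.2168, 2012.

3. Stephen Cook and Phuong Nguyen, {\em Logical Foundations of Proof
Complexity}. Cambridge University Press, 2010.

4. Yuval Filmus, Toniann Pitassi, and Rahul Santhanam, Exponential Lower Bounds
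for $AC^0$-Frege Imply Superpolynomial Frege Lower Bounds. ICALP 2011.

5. Noah Fleming, Stefan Grosser, Toniann Pitassi, and Robert Robere, Provable
Reductions in TFNP. arXiv:2606.27931, 2026.

6. Lance Fortnow, Time-Space Tradeoffs for Satisfiability. {\em J. Computer and
System Sciences} 60, 2000.

7. Jan Kraj\'{\i}\v{c}ek, Exponentiation and Second-Order Bounded Arithmetic.
{\em Annals of Pure and Applied Logic} 48, 1990.

8. Jan Kraj\'{\i}\v{c}ek, {\em Bounded Arithmetic, Propositional Logic, and
Complexity Theory}. Cambridge University Press, 1995.

9. Jan Kraj\'{\i}\v{c}ek, Implicit Proofs. {\em J. Symbolic Logic} 69, 2004.

10. Jan Kraj\'{\i}\v{c}ek, Diagonalization in Proof Complexity. {\em Fundamenta
Mathematicae} 182, 2004.

11. Jan Kraj\'{\i}\v{c}ek and Gaisi Takeuti, On Bounded $\Sigma^1_1$ Polynomial
Induction. In {\em Feasible Mathematics}, Birkh\"auser, 1990.

12. Jochen Messner, On Optimal Algorithms and Optimal Proof Systems. STACS
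1999.

13. Sebastian M\"uller, Polylogarithmic Cuts in Models of $V^0$.
arXiv:1303.6075, 2013.

14. Pavel Pudl\'ak, On the Length of Proofs of Finitistic Consistency
Statements in First Order Theories. In {\em Logic Colloquium '84},
North-Holland, 1986.

15. Pavel Pudl\'ak and Neil Thapen, Quantified Propositional Calculi and Narrow
Implicit Proofs. arXiv:2606.10535, 2026.

16. Neil Thapen, How to Fit Large Complexity Classes into TFNP.
arXiv:2412.09984, 2024.

\end{document}
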